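# The Worst-Case Price of Robustness in Short-Horizon Model Predictive Control with Limited Computational Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based designs make Model Predictive Control (MPC) robust at roughly the online cost of nominal MPC, but they may tolerate much smaller disturbances than the best causal controller. This paper determines how much of this loss is forced by limited online computation when offline computation is free. We consider linear systems with symmetric polytopic constraints and symmetric additive disturbances, for which a horizon $N$ suffices to steer every nominally viable state to the origin. Let $\beta^\ast$ be the supremum of the disturbance magnitudes that causal controllers tolerate. A steady-state-aware MPC with no additional variables or constraints always tolerates $\beta^\ast/N$. Our main result is that this factor is optimal in the worst case. For every fixed $N\ge2$ and $\delta>0$, there are systems of growing size $d$, with box disturbances, on which tolerating $(1+\delta)\beta^\ast/N$ requires $2^{d^{\Omega(1)}}$ linear inequalities, and others on which it requires matrix inequalities of superpolynomial order. These bounds are unconditional and apply to all convex formulations in which every feasible plan preserves feasibility. Unless integers can be factored by polynomial-size circuits, the same threshold holds for all controllers with polynomial online cost.

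## I. Introduction

Model Predictive Control (MPC) enforces constraints by solving an optimization problem at every sampling instant, so the available processor limits what it can achieve. Many techniques reduce the online work, including explicit solutions [1], neural approximations [2], and early termination of the solver [3].

Another option is to keep the horizon short and optimize over an artificial steady state [4], [5]. Jafari Ozoumchelooei and Hosseinzadeh [6] combine this idea with the tube of [7], with the aim of moving all the work caused by disturbances offline. The tube, however, restricts the disturbances that can be tolerated. This raises a basic question: with unlimited offline computation, how much robustness can an inexpensive online controller provide?

Earlier results do not answer this question. Linear policies can be suboptimal [8], [9], and the disturbance radius of a given tube scheme can be certified [10], but these statements concern particular policy classes. Solving or approximating adjustable robust programs is hard [11], [12], and so is verifying control invariance [13], but those tasks can be done offline. We know of no earlier lower bound on the robustness lost by all efficient online controllers.

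The contributions of this paper are as follows. For symmetric systems whose nominal problem needs only a fixed horizon $N$: i) a program of nominal size tolerates a fraction $1/N$ of the optimal disturbance magnitude; ii) in the worst case, no polynomial-size linear or semidefinite formulation in which every feasible plan preserves feasibility improves this fraction by a constant factor; and iii) neither does any controller with polynomial online cost, unless factoring has polynomial-size circuits.

Item i) is a simple variant of constraint tightening [14], [15] and of the superposition used in [16]. The main results are ii) and iii). Their proofs use Dinur's assignment testers [17] and known rank lower bounds [18]–[21]. Hardness despite preprocessing has a precedent in coding theory [22].

Section II states the problem and Section III gives the control scheme. Section IV proves its properties and states the lower bounds, which are proved in Sections V and VI. Section VII concludes the paper.

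**Notations:** We write $[R]=\{1,\dots,R\}$ and $\|z\|_Q^2=z^\top Qz$, and use $\mathbf 1\{\cdot\}$ for an indicator. A set $\mathcal S$ is symmetric if $\mathcal S=-\mathcal S$. Expectations over finite sets are uniform unless a distribution is specified.

## II. Preliminaries and Problem Statement

**Problem Setting:** Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\in\beta\mathcal W,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^p$, subject to
$$z(t):=(x(t),u(t))\in\mathcal Z.\tag{2}$$

**Assumption II.1.** The pair $(A,B)$ is stabilizable, $\mathcal Z$ is a symmetric polytope with the origin in its interior, and $\mathcal W\ne\{0\}$ is symmetric, convex and compact.

The *size* $d$ of the system is $n+p$ plus the number of inequalities defining $\mathcal Z$. A causal controller *tolerates* $\beta$ if, from $x(0)=0$, it satisfies (2) at all times and for all disturbances. Let $\beta^\ast$ be the supremum of the tolerable magnitudes.

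Let $\mathcal C$ be the set of states from which (2) can be satisfied forever when $w\equiv0$. It is symmetric, convex and compact, and has the origin in its interior. Let $\mathcal C_N\subseteq\mathcal C$ consist of the states that can be steered to the origin in $N$ such steps. The horizon $N$ is *sufficient* if $\mathcal C_N=\mathcal C$. In that case, nominal MPC with horizon $N$ already has the largest possible region of attraction.

**Online Complexity:** We use two measures of online effort. Neither charges for offline computation.

**Definition II.2.** A convex set has a *linear lift of size $s$* if it is a projection of a set defined by linear equations and $s$ linear inequalities. It has a *semidefinite lift of size $s$* if the inequalities are replaced by a linear matrix inequality of order $s$.

Linear images and affine slices do not increase the size of a lift, and sizes add under Minkowski sums.

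**Definition II.3.** A *formulation* is a nonempty convex set $\mathcal D\subseteq\mathcal Z$. It is *recursively feasible at level $\beta$* if, for all $(x,u)\in\mathcal D$ and $w\in\beta\mathcal W$, there is $u'$ with $(Ax+Bu+w,u')\in\mathcal D$.

For an MPC scheme, $\mathcal D$ is the set of pairs $(x,u)$ such that some feasible plan at $x$ applies the input $u$. The constraints of the online program are a lift of $\mathcal D$, whatever its horizon, cost, tube or terminal set. Definition II.3 is strong feasibility in the sense of [23]. It is what the usual shifting argument proves, and it makes every feasible plan safe to apply.

**Definition II.4.** Controllers for a family of systems have *polynomial online cost* if, for $t\le N$, the input $u(t)$ is a rational vector computed from rational measurements $x(0),\dots,x(t)$ by Boolean circuits of size polynomial in $d$ and in the bit length of the measurements. The circuits may depend arbitrarily on the system.

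This covers convex quadratic programs, explicit control laws and ReLU networks whose descriptions have polynomial bit length. Memory and switching logic are allowed.

**Goal:** We address the following problem.

**Problem II.5.** Fix $N$. Find the largest fraction of $\beta^\ast$ that can be tolerated with polynomial online complexity on all systems for which the horizon $N$ is sufficient.

## III. Steady-State-Aware MPC with Linear Tightening

As in [4]–[6], write the nominal steady states as $M\theta=(M_1\theta,M_2\theta)$, where $M$ has full column rank. Let $V_o(\theta)$ be a convex quadratic cost, such as the sum of the tracking and configuration penalties in [6]. Given $Q\succ0$ and $\rho\in(0,1/N]$, the controller solves
$$V(x)=\min_{\theta,\hat z}\ \sum_{k=0}^{N-1}\|\hat z(k)-M\theta\|_Q^2+V_o(\theta)\tag{3a}$$
over $\theta$ and $\hat z(k)=(\hat x(k),\hat u(k))$, subject to
$$\hat x(0)=x,\qquad \hat x(k+1)=A\hat x(k)+B\hat u(k),\qquad \hat x(N)=M_1\theta,\tag{3b}$$
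$$\hat z(k)\in(1-k\rho)\mathcal Z\quad(0\le k<N),\qquad M\theta\in(1-N\rho)\mathcal Z,\tag{3c}$$
and applies $\hat u(0)$.

**Remark III.1.** Setting $\rho=0$ gives the nominal scheme with a terminal equality constraint. Thus, robustness changes only the right-hand sides. Problem (3) has at most $(N+1)d$ inequalities and is feasible at $x=0$.

## IV. Theoretical Properties

We first prove recursive feasibility and convergence, and then state that the tolerated magnitude is optimal.

**Theorem IV.1.** Suppose that Assumption II.1 holds and $\lambda\mathcal C\subseteq\mathcal C_N$ for some $\lambda>0$. Then (3) is recursively feasible at every level $\beta\le\rho\lambda\beta^\ast$. In particular, if the horizon $N$ is sufficient, the choice $\rho=1/N$ tolerates $\beta^\ast/N$.

*Proof.* A controller that tolerates $\beta'$ must satisfy $Bu(0)+\beta'\mathcal W\subseteq\mathcal C$. Symmetry and convexity give $\beta'\mathcal W\subseteq\mathcal C$, and closedness gives $\beta^\ast\mathcal W\subseteq\mathcal C$. Hence $\beta\mathcal W\subseteq\rho\mathcal C_N$. Every $w\in\beta\mathcal W$ is therefore the initial state of a nominal trajectory $\zeta(0),\dots,\zeta(N-1)\in\rho\mathcal Z$ that reaches the origin at step $N$.

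Take any feasible plan and set $\hat z(N)=M\theta$. At the successor state, keep $\theta$ and use
$$\hat z(k+1)+\zeta(k)\in(1-(k+1)\rho)\mathcal Z+\rho\mathcal Z=(1-k\rho)\mathcal Z.\tag{4}$$
This plan satisfies (3b) and (3c). ∎

Let $\theta^\diamond$ minimize $V_o$ subject to $M\theta\in(1-N\rho)\mathcal Z$, and put $E(t)=V(x(t))-V_o(\theta^\diamond)$. If $\theta^\ast(t)$ is optimal at time $t$, then $E(t)$ bounds both $\|z(t)-M\theta^\ast(t)\|_Q^2$ and $V_o(\theta^\ast(t))-V_o(\theta^\diamond)$.

**Theorem IV.2.** Under the hypotheses of Theorem IV.1, with $\beta\le\rho\lambda\beta^\ast$, there is a constant $c$ such that every closed-loop trajectory with a feasible initial state satisfies
$$\limsup_{t\to\infty}E(t)\le c\,\limsup_{t\to\infty}\|w(t)\|^{1/2}.$$

*Proof.* We adapt the argument of [4]. Since $\mathcal C_N$ is a neighborhood of the origin, scaling shows that any vector $v$ can be steered to the origin in $N$ steps along a trajectory of norm $O(\|v\|)$. Put $\Delta=\|x(t)-M_1\theta^\ast(t)\|$. The cost is Lipschitz on the bounded feasible set, so (4) yields
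$$E(t+1)\le E(t)-c_1\Delta^2+c_2\|w(t)\|.$$

Suppose that $\Delta$ and $s>0$ are small, and set $\theta'=(1-s)\theta^\ast(t)+s\theta^\diamond$. Add to $M\theta'$ a trajectory steering $x(t)-M_1\theta'$ to the origin. That trajectory lies in $\rho\mathcal Z$, so the resulting plan is feasible. By convexity,
$$E(t)\le(1-s)E(t)+c_3(\Delta+s)^2.$$
Taking $s=\Delta$, or $s\to0$ if $\Delta=0$, gives $E(t)\le4c_3\Delta$. Since $E$ is bounded, $E(t)\le c_4\Delta$ holds for all $\Delta$. Therefore
$$E(t+1)\le E(t)-c_5E(t)^2+c_2\|w(t)\|.$$
If eventually $\|w(t)\|\le\bar w$ with $\bar w>0$, then $E$ decreases by at least $c_2\bar w$ whenever $E^2\ge2c_2\bar w/c_5$. Hence $\limsup E\le(2c_2\bar w/c_5)^{1/2}+c_2\bar w$. The claim follows because $\mathcal W$ is bounded. ∎

The tightening (3c) simply reserves an equal share of the constraints for each of $N$ disturbances. Our main result shows that, in the worst case, no efficient scheme shares them better.

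**Theorem IV.3.** Fix $N\ge2$ and $\delta>0$. Each statement below holds for a family of systems of unbounded size that satisfy Assumption II.1, for which the horizon $N$ is sufficient, and for which $\mathcal W$ is the unit cube of a coordinate subspace.

1. For some $c>0$, every linear lift of a formulation that is recursively feasible at level $(1+\delta)\beta^\ast/N$ has size at least $2^{d^c}$.
2. For any prescribed constant $a$, the family can be chosen so that every semidefinite lift of such a formulation has size greater than $d^a$.
3. The system data are rational, with polynomial bit length. If controllers with polynomial online cost tolerate $(1+\delta)\beta^\ast/N$, then integers can be factored by polynomial-size Boolean circuits.

The proof builds a system in which each disturbance must be divided among $R$ destinations, or *labels*. Whatever is sent to a wrong label adds up with later disturbances. An unrestricted controller finds the right labels and pays for essentially one disturbance out of $N$. An efficient controller cannot find them and pays for almost all $N$.

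## V. Two Hard Labeling Tasks

### A. Definitions

A *task* has a finite set of *points* $\mathcal P=J\times\Sigma$, where $\Sigma$ consists of the bit strings of some fixed length, a set of labels $[R]$ with $R\ge4$, and a nonempty set of *tests*. A test with label $r$ is a list $\tau=((\pi_i,r))_{i=1}^m$ with $\pi_i\in\mathcal P$. All tests have the same length $m$.

The task has *size at most $D$* if $|\mathcal P|,m\le D$ and there is a Boolean circuit of size at most $D$ such that $\tau$ is a test exactly when the circuit accepts $(\tau,\xi)$ for some witness $\xi$.

For an array $e:\mathcal P\times[R]\to\mathbb R$, write $e[\tau]=\mathbb E_i\,e(\pi_i,r)$. We use the following terms.

- A *load* is a function $v:\mathcal P\to\mathbb R$ with $\sum_\sigma v(j,\sigma)^2\le1$ for every $j$.
- The task is *$\eta$-solvable* if every load has a labeling $\chi:\mathcal P\to[R]$ such that the array $|v(\pi)|\mathbf 1\{\chi(\pi)\ne r\}$ has value at most $\eta$ on every test.
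- A *word* is a function $f:J\to\Sigma$. A *response* to $f$ is an array with $\sum_re(j,\sigma,r)=(R-1)\mathbf 1\{\sigma=f(j)\}$.
- An array *passes* if $e[\tau]\le1-3/R$ for every test.

Informally, $e(\pi,r)$ is the part of the load at $\pi$ that is not sent to label $r$.

**Lemma V.1.** Let $\mathcal F$ be a set of words, $v$ a load, and $\eta>0$. There is a union $\mathcal K$ of the graphs of at most $\eta^{-2}$ words of $\mathcal F$ such that
$$\mathbb E_j\big[|v(j,f(j))|\,\mathbf 1\{(j,f(j))\notin\mathcal K\}\big]\le\eta\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Start from $\mathcal K=\emptyset$ and add the graph of a violating word as long as one exists. By the Cauchy–Schwarz inequality, each addition increases $\mathbb E_j\sum_{\sigma:(j,\sigma)\in\mathcal K}v(j,\sigma)^2$ by more than $\eta^2$. This quantity never exceeds $1$. ∎

### B. A Task That Is Hard for Circuits

**Lemma V.2.** Fix $R$ and $\eta>0$. For every $\nu$ there is an $\eta$-solvable task of size $\nu^{O(1)}$ with the following property. If a circuit of size $s$ computes a passing rational response to every word, then a circuit of size polynomial in $s$ and $\nu$ factors $\nu$-bit integers.

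*Proof.* We may assume $2^\nu\ge R$. A message $I$ consists of an integer $a\in[2,2^\nu)$ and $R$ distinct bit strings of a common length at most $\nu$. Let $r(I)$ be the index of the string, if any, that is a prefix of the $\nu$-bit expansion of the least prime factor of $a$.

Regard the bits of $I$ as the coefficients of a polynomial $f_I$ over a field $J=\Sigma$ of characteristic two. A field of size $O(R\nu/\eta^3)$ ensures that distinct messages give words that agree on at most a fraction $\eta^3/8$ of $J$. Whenever $r(I)$ is defined, the graph of $f_I$ with label $r(I)$ is a test. The witness is $I$ together with the factorization of $a$, which can be checked in polynomial time [24].

Given a load, apply Lemma V.1 to these words with parameter $\eta/2$. Give each point of $\mathcal K$ the label of a selected word through it, and label the other points arbitrarily. In the test for $I$, points outside $\mathcal K$ contribute at most $\eta/2$. A wrongly labeled point in $\mathcal K$ lies on a selected word other than $f_I$. Such points contribute at most $(4/\eta^2)(\eta^3/8)=\eta/2$. Thus the task is $\eta$-solvable.

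Now let $e$ be a passing response to $f_I$. The $R$ numbers $\mathbb E_j\,e(j,f_I(j),r)$ sum to $R-1$, so the largest is at least $1-1/R$. Its index cannot be $r(I)$. We can therefore discard a wrong candidate from any $R$ candidate prefixes.

We finish by a pruned prefix search, as in [25]. Keep at most $R-1$ candidates, extend each by both possible bits, and discard candidates until at most $R-1$ remain. After $\nu$ extensions, the list contains the least prime factor of $a$, which division identifies. ∎

### C. A Task That Is Hard for Convex Formulations

The nonnegative rank of a matrix is the least $s$ for which its entries are inner products of vectors in $\mathbb R^s_{\ge0}$, one for each row and one for each column. Its psd rank is defined in the same way with positive semidefinite matrices of order $s$.

For $F:\{0,1\}^{n_0}\to\mathbb R_{\ge0}$, let $H^F_\nu(S,y)=F(y_S)$, where $S$ ranges over the $n_0$-element subsets of $[\nu]$ and $y\in\{0,1\}^\nu$. We use four published results.

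**(F1)** [18], [19]. There is $c_0>0$ such that, for all large $n_0$, some system $\Phi$ of $O(n_0)$ parity equations, each on three distinct variables out of $n_0$, has the following properties. The fraction $\mathrm{viol}(y)$ of violated equations is always at least $1/3$. For no $\epsilon>0$ is $\mathrm{viol}-\epsilon$ a sum of squares of polynomials of degree at most $c_0n_0$ on $\{0,1\}^{n_0}$.

**(F2)** [20, Thm. 1.8]. Let $k$ be least such that $F$ is a sum of squares of polynomials of degree at most $k/2$. For $\nu\ge2n_0$, the psd rank of $H_\nu^F$ is at least $C_F(\nu/\log\nu)^{(k-2)/4}$, where $C_F>0$.

**(F3)** [21, Thm. 1.7]. There are constants $c,C>0$ and Boolean functions $\phi_b$ on pairs of $b$-bit strings with the following property. Let $F$ have mean $1$, and let $k$ be least such that $F+1/n_0$ is a sum of nonnegative functions of $k$ variables each. For $b\ge C\log n_0$, the matrix $F(\phi_b(a_1,a_1'),\dots,\phi_b(a_{n_0},a'_{n_0}))$, with rows $a$ and columns $a'$, has nonnegative rank at least $2^{cb(k-8\deg F)}$.

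**(F4)** [26], [27]. Let $\mathcal V$ have a linear (semidefinite) lift of size $s$. A matrix obtained by evaluating affine functions that are nonnegative on $\mathcal V$ at points of $\mathcal V$ has nonnegative (psd) rank at most $s+1$.

Take $\Phi$ from (F1), $\nu\ge2n_0$, and a positive integer $\ell$. Consider all parity equations on three of $\nu$ variables. Let $\Gamma$ be the group generated by permuting and complementing variables. It acts on equations and assignments, and preserves satisfaction. A *dense list* consists of all equations satisfied by one assignment. A *sparse list* is an image of $\Phi$ under $\Gamma$.

A point of the *parity task* is a tuple of $R\ell$ equations, arranged in $R$ blocks of $\ell$ positions. Here $j$ records the triples of variables and $\sigma$ records the right-hand sides. A test with label $r$ is a Cartesian product of $R\ell$ lists, which are sparse in block $r$ and dense elsewhere. The defining assignments and group elements form a witness. Hence the task has size $\nu^{O(R\ell)}$, with an exponent independent of $n_0$.

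**Lemma V.3.** Fix $R$, $\eta>0$ and $\bar b\ge1$. For some $\ell=\ell(R,\eta)$, the parity task is $\eta$-solvable. Moreover, let $\mathcal V$ be any convex set of passing arrays that contains, for every word, a response with entries in $[-\bar b,\bar b]$. Then:

1. For all large $n_0$ and a suitable $\nu=n_0^{O(1)}$, every linear lift of $\mathcal V$ has size at least $2^{n_0}$.
2. For every $a$ there is $n_0$ such that, for all large $\nu$, every semidefinite lift of $\mathcal V$ has size greater than $\nu^a$.

*Proof.* *Solvability.* Fix a load and a block $i$. Freezing the equations in the other blocks leaves a load on block $i$. Apply Lemma V.1 to each such restriction, with $\eta_1=\eta/(2R)$ and the words whose graphs are products of $\ell$ dense lists. Call a point *$i$-explained* if it lies in the resulting set $\mathcal K$. Label each point by the least $i$ for which it is not $i$-explained, or by $1$ if there is none.

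Consider a test with label $r$. A point with another label either is $r$-explained or fails to be $i$-explained for some $i\ne r$. Conditioning on the other blocks shows that each $i\ne r$ contributes at most $\eta_1$. An assignment satisfies at most $2/3$ of a sparse list, so the $r$-explained points contribute at most $\eta_1^{-2}(2/3)^\ell$. Choose $\ell$ to make this at most $\eta/2$.

*Symmetrization.* A tuple $Y$ of $R\ell$ assignments defines a word whose graph consists of the points satisfied by $Y$. Choose a bounded response $e^Y\in\mathcal V$ to this word. The group $\Gamma^{R\ell}$ is transitive on the pairs $(Y,\pi)$ in which $Y$ satisfies $\pi$. For any such pair and a uniformly random group element $\psi$, the mean of $e^{\psi Y}(\psi\pi,r)$ therefore depends only on $r$. These means sum to $R-1$. Fix a label $r$ whose mean is at least $1-1/R$.

There are $2^{O(\nu)}$ such pairs. By Hoeffding's inequality and a union bound, there are $m_1=O(\nu)$ elements $\psi_i$ such that
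$$\bar e^Y(\pi):=\frac1{m_1}\sum_i e^{\psi_iY}(\psi_i\pi,r)\ge1-\frac2R$$
whenever $Y$ satisfies $\pi$. Let $k_Y(\pi)$ count the equations of $\pi$ violated by $Y$. Since $\bar e^Y\ge-\bar b$, at every point we have
$$\bar e^Y(\pi)\ge h^Y(\pi):=1-2/R-(\bar b+1)k_Y(\pi).$$

Let $\mathcal V'$ consist of the functions on $\mathcal P$ that are bounded above by $m_1^{-1}\sum_ie_i(\psi_i\,\cdot,r)$ for some $e_1,\dots,e_{m_1}\in\mathcal V$. It contains every $h^Y$. A lift of $\mathcal V$ of size $s$ gives a lift of $\mathcal V'$ of size $m_1s+|\mathcal P|$. The group maps tests to tests with the same label, up to order. Hence every member of $\mathcal V'$ averages at most $1-3/R$ on every test with label $r$.

*Rank bounds.* Let $Y$ equal $y$ throughout block $r$ and $0$ elsewhere. Take the test that places $\Phi$ on the variables $S$ throughout block $r$ and uses the dense list of $0$ elsewhere. The slack of $h^Y$ in this test is
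$$(\bar b+1)\ell\,\big(\mathrm{viol}(y_S)-\epsilon\big),\qquad \epsilon=\frac1{R\ell(\bar b+1)}.$$
Put $F=(\mathrm{viol}-\epsilon)/(1/2-\epsilon)$, which is nonnegative, has mean $1$, and has degree at most $3$. By (F4), the corresponding rank of $H_\nu^F$ is at most $m_1s+|\mathcal P|+1$. Statement 2 now follows from (F1) and (F2).

For statement 1, a nonnegative function of $k$ bits is the square of a polynomial of degree at most $k$. Thus, for $n_0>1/\epsilon$, (F1) shows that the integer $k$ in (F3) exceeds $c_0n_0$. Take $b=\lceil C\log n_0\rceil$ and $\nu=n_02^b$. The matrix in (F3) is obtained by selecting rows and columns of $H_\nu^F$: let $y$ list the truth tables of the functions $\phi_b(\cdot,a_i')$, and let $S$ select entry $a_i$ of the $i$th table. Its nonnegative rank is $2^{\Omega(n_0\log n_0)}$, which proves the claim. ∎

## VI. Proof of the Lower Bounds

We now turn an $\eta$-solvable task of size $D$ into a system of size $D^{O(1)}$. Throughout, $N$, $R$ and $\eta$ are constants with $3N^2\eta\le1$.

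### A. Local Verification of Tests

We use Dinur's assignment tester [17, Sec. 9]. It converts a Boolean circuit into polynomially many checks, each involving at most two variables. The variables are the input bits and auxiliary variables over a fixed alphabet. Every accepted input extends to an assignment satisfying all checks. If an input has relative Hamming distance $\epsilon$ from the accepted inputs, then every extension fails at least a fraction $c'\epsilon$ of the checks, where $c'>0$ is absolute.

**Lemma VI.1.** There are $D^{O(1)}$ variables, each with $D^{O(1)}$ values, and a distribution on $D^{O(1)}$ checks on at most two variables each, with the following properties. The variables include *outputs* $o_1,\dots,o_m\in\mathcal P\times[R]$.

1. Every test is the output list of an assignment that satisfies all checks. We call this assignment a *proof* of the test.
2. If an assignment fails a random check with probability at most $\epsilon$, its output list differs from some test in at most $C_0\epsilon m$ positions. Here $C_0\ge1$ is absolute.

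*Proof.* Encode $\mathcal P\times[R]$ by bit strings of a length $b'$ with $D\le2^{b'}\le D^{O(1)}$. The *table* of a list $(o_i)$ consists of the bits $\alpha\cdot o_i\bmod2$, for $i\in[m]$ and $\alpha\in\{0,1\}^{b'}$. Apply the assignment tester to the circuit that accepts $(T,\xi)$ when $T$ is the table of a test with witness $\xi$. With probability $1/2$, use one of its checks. Otherwise, check $T_{i,\alpha}=\alpha\cdot o_i\bmod 2$ for random $(i,\alpha)$. Statement 1 is immediate.

Suppose that the failure probability is at most $\epsilon$. Since $\xi$ is no longer than $T$, the string $T$ is within relative distance $4\epsilon/c'$ of the table of a test. It is also within $2\epsilon$ of the table of the output list. Tables of distinct symbols differ in half their entries, so $C_0=8/c'+4$ suffices. ∎

Set $\gamma=\eta/(4C_0)$, and choose integers $k,L$ with $(1-\gamma)^{k/2}\le\eta$ and $L\ge1/\eta$.

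A *query* is a check or an output variable. An *answer* gives values to its variables, and is encoded by a bit string of a fixed length $O(\log D)$. An answer is *valid* unless it fails the queried check. A *mixed query* is, with equal probability, a random check or a uniformly random output variable.

Take $N$ copies of the variables, with assignments $y=(y_1,\dots,y_N)$. A *round* has $k+1$ slots for each copy: $k$ for mixed queries and one for a uniformly random output query. All queries are independent. A *transcript* consists of $L$ rounds of queries, with an answer to each query. The set $\mathbb T$ of transcripts has $D^{O(1)}$ elements.

For $g\in\mathbb R^{\mathbb T}$, let $\hat g(y)$ be the expected value of $g$ when the queries are random and are answered according to $y$. Let $\Pi$ be the orthogonal projector onto $\{g:\hat g\equiv0\}$. Then
$$|\hat g(y)|\le\|g+\Pi u_0\|_\infty\qquad\text{for all }y,u_0.\tag{5}$$
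The range of $\Pi$ is the kernel of the quadratic form $\mathbb E_y\hat g(y)^2$, each of whose coefficients involves only a bounded number of variables. Thus $\Pi$ is rational and has polynomial bit length.

### B. The System

A *context* for stage $t\in[N]$ is a pair $\kappa=(\mathbf q,\mathbf a)$, consisting of the mixed queries and their answers for copies $1,\dots,t-1$ in one round.

The stage has a vector $\omega_t$ indexed by $(\mathbf q,j,\alpha)$, where $\alpha$ ranges over the bit strings of the same length as $(\mathbf a,\sigma)$. Define
$$v_t(\mathbf q,\mathbf a;j,\sigma)=\mathbb E_\alpha\big[\omega_t(\mathbf q,j,\alpha)(-1)^{\alpha\cdot(\mathbf a,\sigma)}\big].$$
Parseval's identity gives
$$\sum_{\mathbf a,\sigma}v_t(\mathbf q,\mathbf a;j,\sigma)^2\le\|\omega_t\|_\infty^2\qquad\text{for all }\mathbf q,j.\tag{6}$$
The stage also has an input $u_t$ indexed by $(\kappa,\pi,r)$. Put
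$$e_t(\kappa;\pi,r)=\Big(1-\frac1R\Big)v_t(\kappa;\pi)-u_t(\kappa,\pi,r)+\frac1R\sum_{r'}u_t(\kappa,\pi,r').\tag{7}$$

In a round, let $o$ be the answer to the output query of copy $t$. The *charge* of stage $t$ is $e_t(\kappa;o)$ if all answers in $\kappa$ are valid, and $0$ otherwise. Let $G_t(\omega_t,u_t)\in\mathbb R^{\mathbb T}$ assign to each transcript the charge in its first round. The map $G_t$ is linear.

The system has state $x=(\omega_1,\dots,\omega_N,g_1,\dots,g_{N-1})$ and input $u=(u_0,\dots,u_N)$. With $g_0:=0$, and with $+$ denoting the next time instant, its dynamics and constraints are
$$\omega_t^+=w_t\quad(t\le N),\qquad g_t^+=g_{t-1}+G_t(\omega_t,u_t)\quad(t<N),\tag{8}$$
$$\|g_{N-1}+G_N(\omega_N,u_N)+\Pi u_0\|_\infty\le1,\qquad\|x\|_\infty,\|u\|_\infty\le N+2.\tag{9}$$
The disturbance bounds are $\|w_t\|_\infty\le\beta$. Since $A^N=0$, Assumption II.1 holds.

The system is a pipeline. A *run* goes through stages $1,\dots,N$ at consecutive times and uses $u_0$ at its last stage. Each scalar constraint involves only one run. Given an admissible nominal trajectory, set to zero the inputs of all runs that start at time $1$ or later. The trajectory remains admissible, and $x(N)=0$. Hence the horizon $N$ is sufficient.

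### C. An Unrestricted Controller

**Lemma VI.2.** System (8), (9) has a state feedback that vanishes at the origin and tolerates $\beta_1:=1/(1+3N^2\eta)$.

The proof uses conditioning, in the spirit of correlation rounding [28] and direct-product testing [29]. Here the local measures being conditioned are signed.

*Proof.* By scaling, we may assume $\|\omega_t\|_\infty\le1$ and replace the first bound in (9) by $1+3N^2\eta$. By (6), each $v_t(\kappa;\cdot)$ is a load. Choose a labeling $\chi$ for it by $\eta$-solvability, and set $u_t(\kappa,\pi,r)=v_t(\kappa;\pi)\mathbf 1\{\chi(\pi)=r\}$. Then
$$e_t(\kappa;\pi,r)=v_t(\kappa;\pi)\mathbf 1\{\chi(\pi)\ne r\}.\tag{10}$$
All charges have magnitude at most $1$. For $g=\sum_tG_t(\omega_t,u_t)$, it remains to prove
$$\min_{u_0}\|g+\Pi u_0\|_\infty\le1+3N^2\eta.\tag{11}$$
Indeed, a minimizer in the range of $\Pi$ then has norm at most $N+2$, and the other box constraints clearly hold.

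*Step 1: Duality.* The minimum in (11) equals $\langle\Lambda,g\rangle$ for some $\Lambda$ with $\|\Lambda\|_1\le1$ and $\Pi\Lambda=0$. The latter condition means that $\langle\Lambda,g'\rangle=\mathcal L(\hat g')$ for all $g'$, for some linear functional $\mathcal L$.

A *history* $h$ is a transcript with some slots left empty. Let $\mathbf 1_h(y)$ indicate that $y$ gives the answers in $h$, and put $\mu(h)=\mathcal L(\mathbf 1_h)$. This is defined because $\mathbf 1_h$ is a sum of indicators of transcripts. For any query $q$ placed in an empty slot,
$$\mu(h)=\sum_a\mu(h,q,a).\tag{12}$$

The *weight* of $h$ is $|\mu(h)|$ times the probability of its queries. The weights of the transcripts sum to $\|\Lambda\|_1\le1$. By (12), the total weight of the histories on a set of slots is nondecreasing in that set. Hence there is $l\in[L]$ such that adding round $l$ to rounds $1,\dots,l-1$ increases the total weight by at most $1/L\le\eta$.

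Call the histories on rounds $1,\dots,l$ *complete*, and let $\int$ denote the weighted sum over them. Let $X_t\in[0,1]$ be the magnitude of the charge of stage $t$ in round $l$. Since the rounds are identically distributed,
$$\langle\Lambda,g\rangle\le\int\sum_tX_t\le1+\sum_{t<t'}\int X_tX_{t'}.\tag{13}$$
Here we used $\sum_tX_t\le1+\sum_{t<t'}X_tX_{t'}$, which is multilinear and holds on $\{0,1\}^N$. Fix $t<t'$. It suffices to prove $\int X_tX_{t'}\le5\eta$.

*Step 2: A sampling process.* A *root* is a history that fills all slots of rounds $1,\dots,l$ except the $k+1$ slots of copy $t$ in round $l$. When $\mu(h)\ne0$, define, for a query $q$ to copy $t$,
$$P(a\mid h,q)=\frac{|\mu(h,q,a)|}{\sum_{a'}|\mu(h,q,a')|}\le\frac{|\mu(h,q,a)|}{|\mu(h)|}.\tag{14}$$
A history that extends a root by fewer than $k$ mixed slots is *settled* if, for a mixed query $q$,
$$\mathbb E_q\sum_{a\text{ valid}}P(a\mid h,q)^2\ge1-\gamma.$$

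Give each root a mass equal to its weight. Fill its mixed slots in order, drawing each query from its own distribution and each answer from $P$. As soon as the history is settled, fill the output slot next, and then the remaining mixed slots. If it never settles, fill the output slot last.

By telescoping (14), each complete history receives a mass no greater than its weight. The total mass is the total weight of the roots, so it is at most $1$. By the choice of $l$, it falls short of the total weight of the complete histories by at most $\eta$. It is therefore enough to show that, from each root, the expectation of $X_tX_{t'}$ in this process is at most $4\eta$.

*Step 3: Histories that settle.* Suppose that the process first settles at $h$. Define an assignment $y^h$ of copy $t$ by giving each queried variable a value $c$ that maximizes $|\mathcal L(\mathbf 1_h\mathbf 1\{\text{variable}=c\})|$. Variables that occur in no query receive arbitrary values.

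If $P(a\mid h,q)>1/2$, then $y^h$ answers $q$ with $a$. To see this, group the terms of (12) by the value of one variable of $q$. The term for $a$ exceeds the sum of the magnitudes of all other terms. Its group therefore has the strictly largest absolute sum.

Let $p_q$ be the largest probability of a valid answer to $q$, or $0$ if there is none. Since $h$ is settled, $\mathbb E_qp_q\ge1-\gamma$. Consider the event that the answer of $y^h$ is invalid or differs from the sampled answer. Given $q$, it has probability $1-p_q$ if $p_q>1/2$, and hence at most $2(1-p_q)$ in every case. Its probability is thus at most $4\gamma$ for a random check, and at most $4\gamma$ for a random output query.

By Lemma VI.1, the output list of $y^h$ differs from a test in at most a fraction $4C_0\gamma=\eta$ of the positions. The root fixes the context $\kappa$ of stage $t$. By (10), $|e_t(\kappa;\cdot)|$ is bounded by $1$ and averages at most $\eta$ on every test. Consequently,
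$$\mathbb E[X_t\mid h]\le\eta+\eta+4\gamma\le3\eta.$$

*Step 4: Histories that never settle.* Let $\mathbf q_t,\mathbf a_t$ be the $k$ mixed queries and answers of copy $t$. Let $\tilde P(\mathbf a_t\mid\mathbf q_t)$ be the product of their transition probabilities if all answers are valid and the history never settles, and $0$ otherwise. Applying the definition of an unsettled history at each of the $k$ steps gives
$$\mathbb E_{\mathbf q_t}\sum_{\mathbf a_t}\tilde P(\mathbf a_t\mid\mathbf q_t)^2\le(1-\gamma)^k.$$

If an answer in $\mathbf a_t$ is invalid, then $X_{t'}=0$. Otherwise $X_{t'}\le|v_{t'}|$. The root fixes every argument of $v_{t'}$ except $(\mathbf q_t,\mathbf a_t)$, and (6) gives $\sum_{\mathbf a_t}v_{t'}^2\le1$ for each $\mathbf q_t$. By the Cauchy–Schwarz inequality, these histories contribute at most $(1-\gamma)^{k/2}\le\eta$ to the expectation of $X_{t'}$.

Steps 3 and 4 give the bound $4\eta$. Thus (13) implies (11). ∎

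### D. Efficient Controllers

**Lemma VI.3.** Let $\beta_0=1/(N(1-3/R))$ and $\bar b=1+2N(N+2)$.

1. Suppose that a formulation for (8), (9) is recursively feasible at level $\beta_0$ and has a lift of size $s$. Then some convex set of passing arrays has a lift of the same type and size, and contains a response bounded by $\bar b$ to every word.
2. If controllers with polynomial online cost tolerate $\beta_0$, then circuits of size $D^{O(1)}$ compute passing responses to all words.

*Proof.* Fix proofs $y_1,\dots,y_{t-1}$, and let $y|_{\mathbf q}$ denote their answers to $\mathbf q$. Define the linear map
$$\Theta_t(\omega_t,u_t)=\beta_0^{-1}\,\mathbb E_{\mathbf q}\,e_t(\mathbf q,y|_{\mathbf q};\cdot).$$
For a word $f$, consider the admissible disturbance
$$\omega_t(\mathbf q,j,\alpha)=\beta_0(-1)^{\alpha\cdot(y|_{\mathbf q},f(j))}.\tag{15}$$
It gives $v_t=\beta_0\mathbf 1\{\mathbf a=y|_{\mathbf q},\ \sigma=f(j)\}$. By (7), $\Theta_t$ is then a response to $f$ for every $u_t$. Its entries are bounded by $\bar b$ when $\|u_t\|_\infty\le N+2$.

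For arbitrary $(\omega_t,u_t)$ and a proof $y_t$ of a test $\tau_t$, we have $\hat G_t(y)=\beta_0\Theta_t[\tau_t]$, whatever the later copies are. Say that stage $t$ *fails* if $\Theta_t$ does not pass. In that case choose $\tau_t$ with $\Theta_t[\tau_t]>1-3/R$, and fix a proof $y_t$ of it. If all $N$ stages fail, then $g=\sum_tG_t$ satisfies $\hat g(y)>1$. By (5), this violates (9).

For statement 1, let $\mathcal D$ be the formulation. Call $g_t$ *attainable* if it is the sum of the vectors $G_1,\dots,G_t$ of $t$ failing stages and is the $g_t$-component of a successor of a pair in $\mathcal D$. By convention, $g_0=0$ is attainable. Take the largest $t\le N$ for which an attainable $g_{t-1}$ exists, and fix this vector and its proofs. Set
$$\mathcal V=\{\Theta_t(\omega_t,u_t):(x,u)\in\mathcal D,\ x\text{ has the component }g_{t-1}\},$$
where the last condition is void if $t=1$.

This set is a linear image of an affine slice of $\mathcal D$. Recursive feasibility, applied with the disturbances (15), shows that it contains a bounded response to every word. All its arrays pass. Otherwise we would obtain an attainable $g_t$ if $t<N$, or a violation of (9) if $t=N$.

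For statement 2, follow the closed-loop run whose stage $t$ occurs at time $t$. Use disturbances of the form (15), with all other disturbance components equal to zero. Choose a longest sequence of words and proofs for which all stages so far fail. Its length is $t-1$ for some $t\le N$. By maximality, the response at stage $t$ passes for every word.

Hard-wire this history and its proofs into a circuit. Since $N$ is constant, they have polynomial bit length. Forming (15), evaluating the controller once, and applying $\Theta_t$ takes polynomial size. ∎

*Proof of Theorem IV.3.* Choose $R\ge4$ and $0<\eta\le1/(3N^2)$ such that $1+3N^2\eta\le(1+\delta)(1-3/R)$. By Lemma VI.2,
$$\beta_0\le(1+\delta)\beta_1/N\le(1+\delta)\beta^\ast/N.\tag{16}$$
Thus Lemma VI.3 applies to every formulation and controller considered in the theorem.

For statements 1 and 2, build the system from the parity task. Its size is at most $\nu^{c''}$, where $c''$ depends only on $N$ and $\delta$. Both bounds follow from Lemma V.3. For statement 3, build the system from the task of Lemma V.2. ∎

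**Remark VI.4.** For (8), (9), the zero ancillary gain has the tube $\bigoplus_{i<N}A^i\beta\mathcal W$, which has a linear lift of polynomial size. By (6) and (7), it is strictly admissible for $\beta\le1/N=(1-3/R)\beta_0$. Thus, on these systems, the tube design used in [6] is within a factor $1+\delta$ of the best scheme in each efficient class covered by Theorem IV.3.

The construction also limits robust control invariant sets of low complexity, even for disturbances far below the tolerable magnitude.

**Corollary VI.5.** For every constant $K>1$, there are systems with separate state and input constraints for which every nonempty convex robust control invariant set at level $\beta^\ast/K$ obeys the size bound in statement 1 of Theorem IV.3. The same holds for the bound in statement 2.

*Proof.* Take the systems above with $\delta=1$ and $N\ge2K$. Form a system with state $(x,x',u')$ and dynamics
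$$x^+=Ax'+Bu'+w,\qquad (x',u')^+=(x,u).$$
Impose $(x',u')\in\mathcal Z$ and $\|x\|_\infty,\|u\|_\infty\le N+2$. This interleaves two copies of the original system, so it tolerates $\beta_1$. By (16), $\beta_1/K\ge\beta_0$.

Applying invariance for two steps shows that the projection of a robust control invariant set onto $(x',u')$ is a recursively feasible formulation for the original system at level $\beta_0$. Lemmas VI.3 and V.3 now apply. ∎

## VII. Conclusion

For symmetric linear systems with a sufficient horizon $N$, tightening the right-hand sides of steady-state-aware MPC secures a fraction $1/N$ of the optimal disturbance tolerance at nominal size. No larger constant fraction can be guaranteed with polynomial online complexity, however much is computed offline. This holds unconditionally for recursively feasible linear and semidefinite formulations, and for all controllers if factoring has no polynomial-size circuits.

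The lower bounds are worst-case statements for fixed $N$ and growing dimension. The systems that attain them are large and specially constructed, so better efficient controllers may exist for particular plants.

## References

[1] A. Bemporad, M. Morari, V. Dua, and E. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, 2002.

[2] X. Li and K. You, "ReLU networks for model predictive control: Network complexity and performance guarantees," arXiv:2601.16764, 2026.

[3] M. Hosseinzadeh, B. Sinopoli, I. Kolmanovsky, and S. Baruah, "Robust-to-early termination model predictive control," *IEEE Trans. Autom. Control*, 2024.

[4] D. Limon, I. Alvarado, T. Alamo, and E. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, 2008.

[5] M. Amiri and M. Hosseinzadeh, "Steady-state-aware model predictive control for tracking in systems with limited computing capacity," *IEEE Control Syst. Lett.*, 2024.

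[6] H. Jafari Ozoumchelooei and M. Hosseinzadeh, "Robust steady-state-aware model predictive control for systems with limited computational resources and external disturbances," arXiv:2502.12348, 2025.

[7] D. Mayne, M. Seron, and S. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, 2005.

[8] A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, 1995.

[9] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, 2012.

[10] W. Cai, M. B. Abdelghany, K. Vamvoudakis, and A. Tzes, "Anytime primal–dual certification of the maximum disturbance radius in robust MPC," arXiv:2608.28056, 2026.

[11] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, 2004.

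[12] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni, "Robust combinatorial optimization with exponential scenarios," *IPCO*, 2007.

[13] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[14] L. Chisci, J. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, 2001.

[15] J. Köhler, M. Müller, and F. Allgöwer, "A novel constraint tightening approach for nonlinear robust model predictive control," *ACC*, 2018.

[16] S. Raković, B. Kouvaritakis, M. Cannon, C. Panos, and R. Findeisen, "Parameterized tube model predictive control," *IEEE Trans. Autom. Control*, 2012.

[17] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[18] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, 2001.

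[19] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," *FOCS*, 2008.

[20] J. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," *STOC*, 2015; theorem numbering from arXiv:1411.6317.

[21] P. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *STOC*, 2017; theorem numbering from arXiv:1610.02704.

[22] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inf. Theory*, 1990.

[23] E. Kerrigan and J. Maciejowski, "Robust feasibility in model predictive control: Necessary and sufficient conditions," *CDC*, 2001.

[24] M. Agrawal, N. Kayal, and N. Saxena, "PRIMES is in P," *Ann. of Math.*, 2004.

[25] M. Ogihara, "Polynomial-time membership comparable sets," *SIAM J. Comput.*, 1995.

[26] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, 1991.

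[27] J. Gouveia, P. Parrilo, and R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

[28] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

[29] R. Impagliazzo, V. Kabanets, and A. Wigderson, "New direct-product testers and 2-query PCPs," *SIAM J. Comput.*, 2012.
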